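# Lower Bounds for Asynchronous Parallel Learning of Recurrent Networks and Structured Models with Re-read Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Lock-free training of a sequence model can read the same weight at every position of a sentence, so another thread can change that weight in the middle of a gradient computation. Sun (2016) argued that the resulting gradient errors are usually harmless near the optimum. We show that they can cost exponentially many updates. For a one-unit RNN and a one-cell LSTM, we construct a sentence of length $n$ whose loss, with a Gaussian prior, has condition number below 1.03 on a fixed ball around the global optimum. From a start in this ball, two threads with a fixed alternating schedule, atomic clipped updates and exact arithmetic need $e^{\Omega(n)}$ updates to reach a fixed accuracy. This holds for all non-increasing learning rates of at most $1/2$. We also show that $e^{O(n)}$ updates suffice, and that $O(1)$ suffice if each weight is read once per gradient. For linear-chain CRFs, with forbidden transitions allowed, the corresponding worst case is $\Theta(n)$.

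## 1 Introduction

Asynchronous stochastic gradient descent lets several threads update shared weights without locks (Niu et al., 2011). Its theory now covers inconsistent reads (Lian et al., 2015; Nguyen et al., 2018), lost writes (Zhao et al., 2017) and arbitrary delays (Mishchenko et al., 2022). These analyses treat the vector computed by a thread as a gradient at *some* point. Their bounds depend on the regularity of the objective, the noise, the dimension and the amount of concurrency. The lower bounds of Alistarh et al. (2018) and Arjevani et al. (2020) give slowdowns that are linear in the delay.

Sun (2016) observed that dense models such as LSTMs and CRFs read the weights while they compute. He separated this *gradient error* case from the *gradient delay* case. He proved that his method, *AsynGrad*, converges if the errors are small, and argued that they are small in the final convergence region. This raises the question of whether the error condition can be dropped when the objective is well conditioned, the start is close and the delay is short.

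The closest theoretical work is on pipeline parallelism. Yang et al. (2021) let the forward and backward passes use different weights. In a scalar linear model, they bound the stable learning rate in terms of a sensitivity coefficient, which is a free parameter. Elam et al. (2026) and Lee and Lee (2026) design methods to control such inconsistency. To our knowledge, its worst-case cost for an actual sequence model with a well-conditioned objective has not been determined.

We determine how this cost grows with the sentence length, as shown in Table 1.

| Model and reads | Updates |
|---|---|
| Any model, each weight read once per gradient | $O(1)$ |
| CRF, weights read at each position | $\Theta(n)$ |
| RNN or LSTM of fixed size, weights read at each position | $e^{\Theta(n)}$ |

Table 1: Worst-case number of clipped updates to reach a small fixed accuracy on one sentence, from a nearby start. Curvature, delay, weights and inputs are bounded by constants. Learning rates are non-increasing and at most $1/2$.

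The exponential bound does not come from an exploding gradient of the loss. Exploding gradients and loss jumps (Pascanu et al., 2013; Eisenmann et al., 2023) damage the objective itself, and so they also affect serial training. Our objective is uniformly smooth in all trainable weights. It remains easy even if the forward pass uses one weight vector and the backward pass uses another.

The construction uses *delayed loss of stability*, which was analyzed by Neishtadt (1987) and, for period doubling, by Baesens (1991) and Neishtadt et al. (1996). A slowly driven analytic system keeps following a fixed point for some time after that point becomes unstable. This holds for every fixed weight vector in a ball, but an exponentially small change of the weights during the pass can destroy it. We show that two threads can sustain this effect. Each wrong update causes the next one, and the weights settle around a wrong point.

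## 2 *AsynGrad* with Re-read Weights

### 2.1 Models and Algorithm

The training set is one sentence of length $n$, so there is no sampling noise. We write the weights as $\theta=\theta^\circ+w$, where $\theta^\circ$ is the mean of a Gaussian prior. The objective is

$$f(w)=\tfrac12\|w\|^2+\lambda L(w),\qquad 0<\lambda\le1. \tag{1}$$

All weights are trained, and arithmetic is exact.

**RNN and LSTM.** The inputs $x_1,\dots,x_n$ are real and the initial state is fixed. Let $a_i=\theta_1h_{i-1}+\theta_2x_i+\theta_3$. The RNN is $h_i=\tanh a_i$. The LSTM is

$$c_i=\operatorname{sig}(a_i^F)\,c_{i-1}+\operatorname{sig}(a_i^I)\tanh a_i,\qquad h_i=\operatorname{sig}(a_i^O)\tanh c_i,$$

where $\operatorname{sig}$ is the logistic function and each gate has its own affine form in $(h_{i-1},x_i)$. In both models $L=\ell(\theta_4h_n+\theta_5)$, with $\ell(u)=\log(1+e^u)$. The forward pass reads the weights at each position and stores the activations. The backward pass uses these activations and reads the weights again.

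**CRF.** Here $\theta^\circ=0$. A tag sequence $y$ has features $\Phi(y)=\sum_i\Phi_i(y_{i-1},y_i)$ with $\|\Phi_i\|\le1$, and some transitions may be forbidden. The loss $L$ is the negative log-likelihood. A thread scores the positions from left to right, reading the weights at each one. It then runs exact inference on the stored scores.

Let $G_t$ be the vector that a thread computes in place of $\nabla L$. The update is

$$w_{t+1}=w_t-\gamma_ts_t,\qquad s_t=\operatorname{clip}(w_t+\lambda G_t), \tag{2}$$

where $\operatorname{clip}(s)=s/\max(1,\|s\|)$. Clipping enforces the bounded-update assumption of Sun (2016). Each update is atomic, so no write is lost.

The lower bounds use the schedule in Algorithm 1. It depends only on a position $m$, which we call the *cut*.

**Algorithm 1** Two alternating threads

```
Both threads start a gradient computation at w_0
Thread 2 pauses after forward position m; thread 1 is active
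repeat
    The active thread finishes its computation and writes
    It starts a new computation and pauses after forward position m
    The other thread becomes active
```

Let $G(w,w')$ be the vector computed when the first $m$ forward positions read $w$ and all later reads return $w'$. Under Algorithm 1,

$$G_0=\nabla L(w_0),\qquad G_t=G(w_{t-1},w_t)\quad(t\ge1).$$

Thus each gradient computation overlaps at most one write.

### 2.2 Theoretical Analysis

**Theorem 1** (Lower bounds). *For each of the three models there are a prior mean $\theta^\circ$ and positive constants $\lambda,\delta,d,\alpha,C$ with the following property. Put $\epsilon_0=d^2/40$ and*

$$A_n=e^{\alpha n}\ \text{ (RNN, LSTM)},\qquad A_n=\alpha n\ \text{ (CRF)}.$$

*For every large $n$ there are a sentence of length $n$ and a cut such that (a)–(c) hold for Algorithm 1, with any learning rates $1/2\ge\gamma_0\ge\gamma_1\ge\dots>0$. In the recurrent models, $|x_i|\le1$ and the initial state does not depend on $n$.*

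*(a) On $\mathcal W=\{\|w\|\le\delta\}$ we have $0.99I\preceq\nabla^2f\preceq1.01I$ and $\|\nabla f\|\le1$. The set $\mathcal W$ contains the ball of radius $2d$ around the global minimizer $w^*$.*

*(b) There is a start at distance $d$ from $w^*$, independent of the learning rates, for which all iterates with $t\le A_n/C$ lie in $\mathcal W$. Every convex combination $w$ of these iterates has $f(w)-f(w^*)\ge\epsilon_0$.*

*(c) Let $0<r\le d$. For at least 99% of the starts in the ball of radius $r$ around $w^*$, by volume, we have $f(w_t)-f(w^*)\ge\epsilon_0$ whenever*

$$\gamma_1+\dots+\gamma_{t-1}\ge2\qquad\text{and}\qquad\gamma_{t-1}\ge C/(rA_n).$$

*Up to any such time, the iterates lie in $\mathcal W$ and clipping is inactive.*

**Theorem 2** (Upper bounds). *Let $f$ have the form (1), with minimizer $w^*$. Suppose that $cI\preceq\nabla^2f\preceq qI$ within distance $2R$ of $w^*$, where $c>0$ and $\|w_0-w^*\|\le R\le1/(2q)$. Allow any schedule in which each gradient computation overlaps at most $k\ge1$ writes. Then (2) with $\gamma=c/(8qk\Lambda)$ gives*

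$$\|w_t-w^*\|\le R(1-\gamma c/2)^t,$$

*where $\Lambda\ge q$ can be taken as follows:*

1. *$\Lambda=q+1$ if each weight is read once per gradient.*
2. *$\Lambda=q+4n\sqrt q$ for a CRF.*
3. *$\Lambda=q+e^{O(n)}$ for the RNN or LSTM, with bounded weights, inputs and initial state.*
4. *$\Lambda=O(1)$ for the recurrent instances of Theorem 1 with $R\le d$, if each forward pass uses a single weight vector and so does each backward pass.*

The proofs are in Section 4. Together the theorems give Table 1.

Part (c) shows that starting closer does not help. For the LSTM, any constant learning rate between $e^{-\alpha n/2}$ and $1/2$ drives most starts within $e^{-\alpha n/3}$ of $w^*$ to a constant distance, and keeps them there forever.

The theorem of Sun (2016) assumes $\langle\nabla f(w_t)-s_t,w_t-w^*\rangle\le\tau$ for a small $\tau$, and our result does not contradict it. His recursion gives $\limsup\|w_t-w^*\|^2\le(2\tau+\gamma)/c$ in our setting. Taking a small constant $\gamma$ in (c) therefore shows that $\tau$ is at least a positive constant. So the condition on $\tau$ does not follow from the other assumptions and a close start.

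## 3 Constructions

Both constructions make the computed gradient respond to the sign of a small change in the weights. Take vectors $g_0,g_+,g_-$ and a unit vector $\nu$, all independent of $n$. Define

$$\omega=\tfrac12(g_+-g_-),\qquad b=\tfrac12(g_++g_-)-g_0.$$

The vector $\omega$ will keep the weights oscillating, and $b$ will bias them. We require

$$\langle\nu,\omega\rangle\ge20\|b\|,\qquad b\notin\mathbb R\omega. \tag{3}$$

**Proposition 1.** *Each of the three models has vectors satisfying (3) with the following property. For all $\eta,\rho>0$ there are $\theta^\circ$ and positive constants $\delta\le1/2$, $K$, $\alpha$ such that, for every large $n$, some sentence and cut satisfy $L(0)\le2$ and, for all $w,w'\in\mathcal W$:*

*(D1) $\|\nabla L(w)-g_0\|\le\eta$ and $\|\nabla^2L(w)\|\le K$.*

*(D2) If $\Delta=w'-w$ satisfies $|\langle\nu,\Delta\rangle|\ge\max(\rho\|\Delta\|,1/A_n)$, then $\|G(w,w')-g_\sigma\|\le\eta$, where $\sigma=\operatorname{sign}\langle\nu,\Delta\rangle$.*

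### 3.1 Construction for CRF (Linear Case)

Use the tags $\{-1,0,1\}$ and allow only transitions between equal tags. The gold sequence is all zeros. Let $m=\lfloor(n-1)/2\rfloor$. Put $u_i=-1$ for $i\le m$, $u_i=1$ for $m<i\le2m+1$, and $u_i=0$ otherwise. The two features are

$$\Phi_i=\big(u_iy_i,\ \tfrac1{10}\mathbf 1[i=n,\ y_i=0]\big).$$

The loss is $L(w)=\log(2\cosh w^{(1)}+e^{w^{(2)}/10})-w^{(2)}/10$, which does not depend on $n$. Hence (D1) holds for small $\delta$, with $g_0=(0,-1/15)$.

In $G(w,w')$, the constant sequence $y=\pm1$ receives the score $y(w'^{(1)}+m\Delta^{(1)})$. If $|\Delta^{(1)}|\ge1/(\alpha n)$, then $m|\Delta^{(1)}|\ge1/(4\alpha)$. As $\alpha\to0$, the probability of $y=\operatorname{sign}\Delta^{(1)}$ therefore tends to one uniformly. This gives (D2) with $\nu=(1,0)$ and $g_\pm=(\pm1,-1/10)$. Finally, $\omega=(1,0)$ and $b=(0,-1/30)$ satisfy (3). □

### 3.2 Construction for RNN and LSTM (Exponential Case)

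Let $\phi=\tanh$ for the RNN and $\phi=\tanh\circ\tanh$ for the LSTM. Choose $a^\circ<0$ with $\phi'(a^\circ)=1/2$. Then $h^\circ=\phi(a^\circ)<0$ and $\beta=\phi''(a^\circ)>0$. Set

$$(\theta_1^\circ,\dots,\theta_5^\circ)=(-2,\ 1,\ a^\circ+2h^\circ,\ 1,\ 0).$$

In the LSTM, the prior mean of the forget bias is $\log\zeta$, and that of the input and output biases is $-\log\zeta$. The other gate weights have prior mean zero. The constant $\zeta>0$ is chosen later. The gates have the forms $\zeta e^u/(1+\zeta e^u)$ and $1/(1+\zeta e^{-u})$, so they extend analytically to $\zeta=0$.

Use the state $z_i=(h_i,c_i-\operatorname{artanh}h_i)$ for the LSTM and $z_i=(h_i,0)$ for the RNN. In both cases one forward step is an analytic map $F(z,x,w,\zeta)$ with

$$F(z,x,w,0)=(\psi(h),0),\qquad\psi(h)=\phi(\theta_1h+\theta_2x+\theta_3).$$

At $(x,w,\zeta)=0$, the point $(h^\circ,0)$ is fixed and has Jacobian $\operatorname{diag}(-1,0)$. It therefore continues to an analytic fixed point $z^*(x,w,\zeta)$. Write $z^*(x,w,0)=(h^*,0)$ and $\mu=-1-\psi'(h^*)$. The fixed point of $\psi$ is unstable when $\mu>0$.

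The sentence is a slow ramp through this loss of stability. For a small constant $\bar x>0$, let

$$\xi=4\bar x/n,\qquad x_i=-3\bar x+i\xi,\qquad z_0=z^*(-3\bar x,0,0).$$

Below, $\nabla$ is the gradient in $w$, and $C$ denotes constants independent of $n$.

**The three possible outputs.** The existence and stability claims in the next lemma are the standard period-doubling bifurcation.

**Lemma 1.** *For small $\bar x>0$, at $x=\bar x$ and $w=0$, we have $0<\mu<1$, and $\psi$ has a 2-cycle $p_-<h^*<p_+$ with multiplier $\chi\in(0,1)$. The iterates of $\psi^2$ converge locally uniformly to $p_+$ on $(h^*,p_+]$ and to $p_-$ on $[p_-,h^*)$. Moreover, (3) holds for*

$$g_0=\nabla\ell(\theta_4h^*+\theta_5),\qquad g_\pm=\nabla\ell(\theta_4p_\pm+\theta_5),\qquad\nu=\nabla h^*/\|\nabla h^*\|.$$

*Proof.* At $(x,w)=0$, implicit differentiation gives $\partial_x\mu=\beta$. In the first three weight coordinates it gives

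$$\nabla h^*=\tfrac14(h^\circ,0,1),\qquad\nabla\mu=(\beta h^\circ-\tfrac12,\ 0,\ \beta),$$

and the other coordinates vanish. Since $h^\circ<0$, we have $\langle\nabla h^*,\nabla\mu\rangle>0$.

Write a 2-cycle as $\bar h\pm\sqrt D$. Take the half-sum of its two equations, and their difference divided by $2\sqrt D$. This gives equations that are analytic in $(\bar h,D)$:

$$\psi(\bar h)-\bar h+\tfrac12\psi''(\bar h)D+O(D^2)=0,\qquad\psi'(\bar h)+1+\tfrac16\psi'''(\bar h)D+O(D^2)=0.$$

At the bifurcation their Jacobian determinant is $-2s$, where $s=\psi'''/6+(\psi'')^2/4$. The Schwarzian derivative of $\psi$ there equals $-6s$. The Schwarzian of $\tanh$ is $-2$, and negativity is preserved by composition, so $s>0$.

The equations thus have a locally unique analytic solution, which equals $(h^*,0)$ on $\{\mu=0\}$. Hence $\bar h=h^*+\mu M$ and $D=\mu N$ with $M,N$ analytic. Linearizing gives $N=1/s>0$ and $M=\psi''N/4=\beta N>0$ at the origin. The multiplier is $\psi'(p_+)\psi'(p_-)=1-4sD+o(D)$.

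The map $\psi^2$ is increasing and repels from $h^*$. By local uniqueness it has no other fixed point in $(p_-,p_+)$. This proves the convergence claim.

Next, Taylor expansion gives $\omega=\nabla(\sqrt\mu\,U)$ and $b=\nabla(\mu V)$ with $U,V$ analytic. On $\{\mu=0\}$,

$$U=\theta_4\ell'\sqrt N>0,\qquad V=\theta_4\ell'M+\tfrac12\theta_4^2\ell''N.$$

As $\bar x\downarrow0$, the vector $b$ stays bounded and $2\sqrt\mu\,\omega\to U\nabla\mu$. So $\langle\nu,\omega\rangle\to+\infty$, which gives the first part of (3).

For the second part, put $Q=V/U^2$. Then $b=2Q\sqrt\mu\,U\omega+\mu U^2\nabla Q$. On $\{\mu=0\}$, with $u=\theta_4h^*+\theta_5$,

$$Q=\frac{M}{\theta_4N}(1+e^{-u})+\tfrac12e^{-u}.$$

Thus $\partial Q/\partial\theta_5<0$ at the origin, whereas $\partial\mu/\partial\theta_5=0$. So $\nabla Q$ and $\nabla\mu$ are linearly independent. The direction of $\omega$ tends to that of $\nabla\mu$, and therefore $b\notin\mathbb R\omega$ for small $\bar x$. □

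**A forward pass with fixed weights.** The next lemma uses the optimal truncation argument of Neishtadt's theory. We include a proof of the form that we need.

**Lemma 2.** *Let $T(Y,x,p)$ be holomorphic near $(Y^\circ,0,0)$. Suppose that $T(Y^\circ,0,0)=Y^\circ$ and that $I-D_YT$ is invertible there. Let $Y^*(x,p)$ be the nearby fixed point. There are $r_0,c_0,C>0$ such that, for all small $\xi>0$, some function $Y_\xi$ on $|x|,\|p\|\le r_0$ satisfies*

$$\|Y_\xi-Y^*\|\le C\xi,\qquad\|T(Y_\xi(x-\xi,p),x,p)-Y_\xi(x,p)\|\le Ce^{-c_0/\xi}$$

*wherever the terms are defined.*

*Proof.* The equation $Y=T(Y-v,x,p)$ has a holomorphic solution $H(v,x,p)$ for small $v$, $|x|\le3r_0$ and $\|p\|\le r_0$. Let $C_1$ be a Lipschitz constant of $H$. Suppress $p$, put $v_{-1}=0$, and define

$$Y_j(x)=H(v_{j-1}(x),x),\qquad v_j(x)=Y_j(x)-Y_j(x-\xi).$$

Let $\mathcal D_j$ be the complex disc of radius $3r_0-j(2C_1+1)\xi$. We claim that $\|v_j-v_{j-1}\|\le C_1\xi2^{-j}$ on $\mathcal D_{j+1}$.

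For $j=0$ this is the Lipschitz bound. If it holds up to $j$, then $\|v_j\|\le2C_1\xi$. So $Y_{j+1}$ is defined on $\mathcal D_{j+1}$, and $\|Y_{j+1}-Y_j\|\le C_1^2\xi2^{-j}$ there. For $x\in\mathcal D_{j+2}$, the segment $[x-\xi,x]$ is at distance at least $2C_1\xi$ from the boundary of $\mathcal D_{j+1}$. Cauchy's estimate then gives the claim for $j+1$.

Take $Y_\xi=Y_j$ with $j=\lfloor r_0/((2C_1+1)\xi)\rfloor$. We have $Y_j(x)=T(Y_j(x)-v_{j-1}(x),x)$ and $Y_j(x-\xi)=Y_j(x)-v_j(x)$. The defect is therefore $O(2^{-j})$. □

At each position, backpropagation uses a state Jacobian $J$ and a weight Jacobian $B$. They are analytic in the stored state, the input, $\zeta$, the forward weights $w$ and the backward weights $w'$. When $w=w'$, they equal $D_zF$ and $D_wF$. These properties are preserved by our change of state coordinates. Define

$$S_0=0,\qquad S_i=J_iS_{i-1}+B_i.$$

By associativity of matrix products, backpropagation returns

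$$\ell'(\theta_4h_n+\theta_5)\,\big(\theta_4S_n^{(1)}+h_n\mathbf e_4+\mathbf e_5\big), \tag{4}$$

where $S_n^{(1)}$ is the first row of $S_n$ and $\mathbf e_4,\mathbf e_5$ are coordinate vectors.

**Lemma 3.** *For small $\bar x$ there is $\delta_0>0$ with the following property. Let $n$ be large, and let $p=(w,w',\zeta)$ be complex with $\|p\|\le\delta_0$. If all positions use forward weights $w$ and backward weights $w'$, then*

$$\|z_i-z^*(x_i,w,\zeta)\|\le C/n,\qquad\|S_i\|\le C\qquad(n/2\le i\le n).$$

*Proof.* Apply Lemma 2 to $(z,S)\mapsto(F,JS+B)$. Its derivative at the base fixed point is block triangular, with eigenvalues $-1$ and $0$. We obtain a bounded curve $(Z(x),\Sigma(x))$ with $Z-z^*=O(1/n)$. Since $\xi=4\bar x/n$, its defect is at most $e^{-3n}$ when $\bar x$ is small.

Use the maximum norm on states. At $p=0$ and $z=z^*(x,0,0)$, both $D_zF$ and $J$ have norm $1+\mu=\exp(\beta x+O(x^2))$. For small $\bar x$, both norms are therefore at most $\exp(\beta(x+\bar x/2))$ in a fixed complex tube around these points, for $x\in[-3\bar x,\bar x]$. Put

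$$P_{j,i}=\prod_{l=j+1}^i\exp(\beta(x_l+\bar x/2)).$$

The mean of $x_1,\dots,x_i$ is at most $-\bar x+\xi/2$. Hence

$$P_{0,i}\le e^{-\beta\bar xi/4},\qquad P_{j,i}\le e^{2\beta\bar xn}\le e^{n/2}.$$

Let $E_i=\|z_i-Z(x_i)\|$, so that $E_0=O(\delta_0+1/n)$. Inside the tube, $E_i\le P_{i-1,i}E_{i-1}+e^{-3n}$, and so

$$E_i\le P_{0,i}E_0+e^{-2n}.$$

For small $\delta_0$, this keeps the orbit in the tube by induction and proves the first bound.

Similarly, $E_i'=\|S_i-\Sigma(x_i)\|$ satisfies $E_i'\le P_{i-1,i}E_{i-1}'+CE_{i-1}+e^{-3n}$. Hence $E_i'\le C(i+1)P_{0,i}+e^{-n}$, which is bounded. □

Fix $\bar x$ small enough for Lemmas 1 and 3. From now on, $\psi,h^*,\mu,p_\pm$ and their gradients are evaluated at $(\bar x,0)$. Take $\delta$ much smaller than $\delta_0$, set $\zeta=\delta$, and take $n$ large in terms of $\delta$. The constants hidden in $O(\delta)$ do not depend on $\delta$.

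Write $z_i(w)$ for the orbit with fixed weights $w$. By Lemma 3 and Cauchy's estimate, the first two $w$-derivatives of $z_i(w)-z^*(x_i,w,\zeta)$ are $O(1/n)$ on $\mathcal W$, for $i\ge n/2$. Thus $\nabla L=g_0+O(\delta)$ and $\nabla^2L=O(1)$. This proves (D1). Also $L(0)\le\log(1+e)<2$.

**A forward pass with one overwrite.** We now prove (D2). Choose any cut with $\delta n\le n-m\le2\delta n$ and $n-m$ odd. After the cut, the maps $F(\cdot,x_i,w',\zeta)$ are within $O(\delta)$ of

$$\Psi(z)=(\psi(h),0)$$

in $C^1$, on a fixed neighborhood of $[p_-,p_+]\times\{0\}$. Also $z_i(w')=(h^*,0)+O(\delta)$ for $i\ge m$. Let $z_i$ be the overwritten orbit, and write $z_i-z_i(w')=(u_i,v_i)$.

*Step 1: escape.* Since $z_m=z_m(w)$, the derivative estimate above gives

$$u_m=-\langle\nabla h^*,\Delta\rangle+O(\delta)\|\Delta\|,\qquad v_m=O(\delta)\|\Delta\|.$$

Assume the premise of (D2), and take $\delta$ small compared with $\rho$. Then $u_m$ has sign $-\sigma$, $|v_m|\le|u_m|$, and $|u_m|\ge e^{-\alpha n}/C$.

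Choose $R_0>0$, depending only on $\psi$, so that $[h^*-4R_0,h^*+4R_0]\subset(p_-,p_+)$ and $|\psi'+1+\mu|\le\mu/4$ on this interval. For small $\delta$ we have $|u_m|\le R_0$.

Suppose that $|v_{i-1}|\le|u_{i-1}|\le R_0$. The averaged Jacobian between the two orbits has upper-left entry within $\mu/4+O(\delta)$ of $-1-\mu$. Its other entries are $O(\delta)$. So $u_i$ and $u_{i-1}$ have opposite signs, and

$$(1+\mu/2)|u_{i-1}|\le|u_i|\le3|u_{i-1}|,\qquad|v_i|\le O(\delta)|u_{i-1}|\le|u_i|.$$

Take $\alpha$ small compared with $\delta$. Then there is a first $j\le m+C(\alpha n+1)$ with $R_0<|u_j|\le3R_0$. At this position $z_j=(h^*+u_j,0)+O(\delta)$, and $u_j$ has sign $-\sigma(-1)^{j-m}$.

*Step 2: capture.* Put $\chi'=(1+\chi)/2$. Choose a small $R_1>0$, and take $\delta$ small in terms of $R_1$. Any two consecutive steps after the cut then map each ball of radius $R_1$ around $(p_\pm,0)$ into itself, with derivative norm at most $\chi'$.

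By Lemma 1, there is $N_1$ depending only on $R_1$ and $\psi$ such that $\Psi^{N_1}$ and $\Psi^{N_1+1}$ bring every $(h^*+u,0)$ with $R_0\le|u|\le3R_0$ within $R_1/2$ of the cycle. For small $\delta$, the actual orbit differs by less than $R_1/2$ over these steps.

Choose $i_0\in\{j+N_1,j+N_1+1\}$ with $n-i_0$ even. The map $\psi$ exchanges the two sides of $h^*$, and $n-m$ is odd. Hence $z_{i_0},z_{i_0+2},\dots,z_n$ all lie within $R_1$ of $(p_\sigma,0)$.

*Step 3: the computed gradient.* Lemma 3 gives $\|S_m\|\le C$, so $\|S_{i_0}\|\le e^{C(\alpha n+N_1+1)}$. After the cut the forward and backward weights agree, so $J_i$ and $B_i$ are true derivatives.

Let $S^\sigma$ have rows $\nabla p_\sigma$ and $0$. Differentiating the cycle equation shows that $S^\sigma$ is fixed by the two-step recursion for $S$ along the unperturbed cycle. For $i=i_0,i_0+2,\dots,n-2$, we therefore have

$$\|S_{i+2}-S^\sigma\|\le\chi'\|S_i-S^\sigma\|+O(R_1+\delta).$$

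For small $\alpha$ and large $n$, we have $n-i_0\ge\delta n/2$ and $(\chi')^{\delta n/4}e^{C\alpha n}\to0$. Thus $S_n=S^\sigma+O(R_1+\delta)$, and (4) gives $G(w,w')=g_\sigma+O(R_1+\delta)$.

Choosing $R_1$, then $\delta$, then $\alpha$, and finally $n$ proves (D2). This completes the proof of Proposition 1. □

## 4 Proof

We first turn Proposition 1 into a recursion for the weights. We then prove the two theorems.

### 4.1 Recursion Formula

By (3), there is a unit vector $e\perp\omega$ with $b_\perp=\langle e,b\rangle>0$. Fix a unit vector $e'$ with $\langle e,e'\rangle\ge0.9$ and $\langle\nu,e'\rangle\ne0$. Put $\eta=b_\perp/4$.

Call a start *good at radius $r$* if $\|w_0-w^*\|\le r$ and $|\langle\nu,w_0-w^*\rangle|\ge2\rho r$. Choose $\rho>0$ so that good starts fill 99% of the ball, and so that

$$2\rho\le|\langle\nu,e'\rangle|,\qquad5\rho\|\omega\|\le\langle\nu,\omega\rangle.$$

Apply Proposition 1. Choose $\lambda>0$ with

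$$\lambda K\le\min(0.01,\rho/2),\qquad4\lambda<\delta^2,\qquad\lambda(\|g_0\|+\eta+2\|\omega\|)\le\delta,$$

and put $d=\lambda b_\perp/2$.

The derivative bounds in Theorem 1(a) follow from (D1). Outside the interior of $\mathcal W$ we have $f\ge\delta^2/2>f(0)$. So the global minimizer is unique and interior, and $w^*=-\lambda\nabla L(w^*)$. Hence $\mathcal W$ contains the ball of radius $2\lambda\|\omega\|\ge2d$ around $w^*$. This proves (a).

Now take a good start at radius $r\le d$, and put $\gamma_{\min}=1/(\rho rA_n)$. Say that update $t$ *triggers* if $w_{t+1}-w_t$ satisfies the premise of (D2). Write $\sigma_{t+1}$ for the corresponding sign. We show by induction that, while $\gamma_t\ge\gamma_{\min}$, every update triggers, the signs alternate, and the iterates stay in $\mathcal W$.

For the first update, $\|s_0-(w_0-w^*)\|\le\lambda Kr$. So $|\langle\nu,s_0\rangle|\ge1.5\rho r$ and $\|s_0\|\le1.01r$, and the update triggers. It is an exact gradient step, so $\|w_1-w^*\|\le r$.

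Put $y_t=(w_t-w^*)/\lambda+b$. If update $t-1$ triggers and $w_{t-1},w_t\in\mathcal W$, then (D1) and (D2) give, before clipping,

$$s_t=\lambda(y_t+\sigma_t\omega+E_t),\qquad\|E_t\|\le2\eta=b_\perp/2. \tag{5}$$

Without clipping, this gives the recursion

$$y_{t+1}=(1-\gamma_t)y_t-\gamma_t(\sigma_t\omega+E_t).$$

Suppose that the recursion has held up to $y_t$. Then $y_t=v_t-\pi_t\omega$, where

$$\pi_1=0,\qquad\pi_{j+1}=(1-\gamma_j)\pi_j+\gamma_j\sigma_j,$$

and $v_t$ is a convex combination of $y_1,-E_1,\dots,-E_{t-1}$. In particular, $\|v_t\|\le1.5\|b\|$.

Let $\Pi_t=\sum_{1\le j<t}\gamma_j\sigma_j$. The identity

$$\Pi_{j+1}-\pi_{j+1}=(1-\gamma_j)(\Pi_j-\pi_j)+\gamma_j\Pi_j$$

shows that $\Pi_t-\pi_t$ is a convex combination of $\Pi_1,\dots,\Pi_t$. The signs alternate and the rates do not increase, so

$$|\pi_t|\le\max_{j\le t}|\Pi_t-\Pi_j|\le\tfrac12. \tag{6}$$

By (3), it follows that $\|w_t-w^*\|\le\lambda(2.5\|b\|+\|\omega\|/2)\le\lambda\|\omega\|$. Thus $w_t\in\mathcal W$ and (5) applies. Since $\|v_t+E_t\|\le2\|b\|\le\langle\nu,\omega\rangle/10$, we get

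$$\sigma_t\langle\nu,s_t\rangle\ge0.4\lambda\langle\nu,\omega\rangle\ge\rho r,\qquad\|s_t\|\le2\lambda\|\omega\|\le1.$$

So clipping is inactive and $|\langle\nu,s_t\rangle|\ge\rho\|s_t\|$. If $\gamma_t\ge\gamma_{\min}$, update $t$ triggers with $\sigma_{t+1}=-\sigma_t$. This completes the induction.

### 4.2 Lower Bounds

Let $D_t=\langle e,w^*-w_t\rangle$. Since $e\perp\omega$, equation (5) gives $\langle e,s_t\rangle\ge d-D_t$. Whenever (5) applies, we therefore have

$$D_{t+1}\ge(1-\gamma_t)D_t+\gamma_td. \tag{7}$$

By strong convexity, every $w\in\mathcal W$ with $\langle e,w^*-w\rangle\ge d/4$ satisfies $f(w)-f(w^*)\ge0.99d^2/32\ge\epsilon_0$.

For (c), we have $D_1\ge-d$. Iterating (7) gives

$$D_t\ge d-2d\exp\Big(-\sum_{j=1}^{t-1}\gamma_j\Big)\ge d/4.$$

For (b), take $w_0=w^*-de'$, which is good at radius $d$. Then $D_0\ge0.9d$ and $D_1\ge0.9d-0.505d\ge d/3$.

Let $t_0\le\infty$ be the first index with $\gamma_{t_0}<\gamma_{\min}$. By (7), $D_t\ge d/3$ for all $t\le t_0$. From $t_0$ on, each clipped update moves the weights by less than $\gamma_{\min}$. Hence $D_t\ge d/4$ and $w_t\in\mathcal W$ for all

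$$t\le\frac{d}{12\gamma_{\min}}=\frac{\rho d^2A_n}{12}.$$

Both properties are preserved by convex combinations. Theorem 1 follows with $C=12/(\rho d^2)$. □

The recurrent lower bounds also tolerate random timing. If $n-m$ is even, Section 3.2 gives $g_{-\sigma}$ in place of $g_\sigma$. Suppose that each pass draws its cut independently from $\delta n\le n-m\le2\delta n$, with both parities equally likely. The signs in (5) are then fair coin flips. Alternation was used only for (6), which also holds when $\sup_t|\Pi_t|\le1/4$. By Kolmogorov's inequality, for each of the stated starts, the conclusions of (b) and (c) hold with probability at least $1-16\sum_t\gamma_t^2$.

### 4.3 Upper Bounds

Every coordinate read for $G_t$ comes from one of $w_{t-k},\dots,w_t$. So every vector read is within

$$\delta_t=\gamma\sum_{j=\max(0,t-k)}^{t-1}\|s_j\|$$

of $w_t$. Suppose that $\|w_t-w^*\|\le R$, $\delta_t\le R$ and $\Lambda\delta_t\le1$. We first check that, in each case,

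$$\lambda\|G_t-\nabla L(w_t)\|\le\Lambda\delta_t. \tag{8}$$

In case 1, this follows from $\|\lambda\nabla^2L\|\le q+1$.

In case 2, each sequence score changes by at most $n\delta_t$. The ratio $\varrho$ of the computed probability to the true one therefore satisfies $|\varrho-1|\le e^{2n\delta_t}-1\le4n\delta_t$. The error is $\lambda\mathbb E[(\Phi-\mathbb E\Phi)(\varrho-1)]$, and $\lambda\operatorname{Cov}(\Phi)\preceq qI$. Cauchy–Schwarz gives (8).

In case 3, the forget gate is bounded away from one, so all states are bounded. The map $F$ and the matrices $J,B$ are then bounded and Lipschitz, with constants independent of $n$. The states differ from the exact ones by at most $e^{O(n)}\delta_t$. The recursion for $S_i$ gives the same form of bound for the gradient.

In case 4, Lemma 3 shows that the computed gradient is a bounded holomorphic function of the two weight vectors on a fixed ball. It is exact when the vectors agree. Cauchy's estimate gives (8).

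Finally, put $\vartheta=1-\gamma c/2$, so that $\vartheta^{-k}\le2$. We prove $\|w_t-w^*\|\le R\vartheta^t$ and $\|s_t\|\le2qR\vartheta^t$ by induction. The bounds at earlier times give

$$\Lambda\delta_t\le4\Lambda\gamma kqR\vartheta^t=\tfrac c2R\vartheta^t.$$

Hence (8) applies. The unclipped update has norm at most $2qR\vartheta^t\le1$, so clipping is inactive. An exact gradient step contracts the distance to $w^*$ by $1-\gamma c$, and therefore

$$\|w_{t+1}-w^*\|\le(1-\gamma c)R\vartheta^t+\tfrac{\gamma c}2R\vartheta^t=R\vartheta^{t+1}.$$

This proves Theorem 2. □

## 5 Conclusions

When weights are re-read along a sentence, the curvature, the update bound and the delay do not determine the convergence time of *AsynGrad*. With these quantities fixed, the worst case in our setting is linear in the sentence length for CRFs and exponential for RNNs and LSTMs. Reading each weight once per gradient removes the dependence.

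These are worst-case results, and they do not dispute the experiments of Sun (2016). We have not estimated the constants $\alpha$ and $\epsilon_0$. The recurrent examples use exact arithmetic, real-valued inputs and a prior with nonzero mean. The lower bounds do not cover momentum, Adam, or learning rates that increase or exceed $1/2$.
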